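\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Opt}{\mathcal{G}}
\newcommand{\dtv}{\operatorname{d_{\mathrm{TV}}}}

\title{A Short Proof of the Total Variation Bound\\for Mismatched Guesswork}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A guesser who orders $n$ symbols by their probabilities under $q$, while the
source follows $p$, may need more guesses on average than one who knows $p$.
Mariona, Esfahanizadeh, D'Oliveira, and M\'edard bounded this excess by
$2(n-1)\epsilon$ when $p$ and $q$ are within total variation distance
$\epsilon$. Their proof passes through a weighted Kendall tau identity and
tournament designs, with separate cases for even and odd $n$. We derive the
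bound in three lines from the definition of optimality, using a standard
comparison from decision theory. The proof covers every $n$ and every way of
breaking ties, and it extends to all positive moments with the corresponding
constant. We also obtain the Kendall tau identity, which the bound no longer
needs, by a single count.
\end{abstract}

\section{Introduction}\label{sec:intro}

Consider a symbol $X$ drawn from a distribution $p$ on $\{1,\dots,n\}$, and a
guesser who tries the symbols one at a time until $X$ is found. If symbol $i$
is tried at step $G(i)$, then the search takes $\E_p[G]$ steps on average. This
average is known as the guesswork \cite{Mas94,Ari96}.

A guesser who believes that the distribution is $q$ will use an order $G_q$
which is optimal for $q$ in place of an order $G_p$ which is optimal for $p$.
Mariona, Esfahanizadeh, D'Oliveira, and M\'edard \cite{MEDM23} measure the
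resulting loss by
\begin{equation*}
    \delta(p,q)=\min_{G_q}\E_p[G_q-G_p].
\end{equation*}
Their main theorem \cite[Thm.~2]{MEDM23} states that
\begin{equation}\label{eq:main}
    \dtv(p,q)\le\epsilon
    \quad\Longrightarrow\quad
    \delta(p,q)\le 2(n-1)\epsilon.
\end{equation}

Our purpose is to give a simpler proof of \eqref{eq:main}. It rests on two
facts: the function $G_q-G_p$ has non-positive mean under $q$, and its absolute
value is at most $n-1$. Replacing $q$ by $p$ therefore raises its mean to at
most $(n-1)\sum_i|p_i-q_i|$, which gives \eqref{eq:main}. We also give a short
proof of the other theorem of \cite{MEDM23}, and we confirm the suggestion made
there that $\delta(p,q)$ does not attain the bound, for all $n\ge2$ and
$\epsilon>0$.

\subsection{Related Work}

Sundaresan \cite{Sun07} and Salamatian et al.~\cite{SLBM19} study mismatch
through the logarithms and growth exponents of guessing moments. The additive
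cost considered here comes from \cite{MEDM23}, which contains the only earlier
proof of \eqref{eq:main} that we know. Mariona's thesis \cite{Mar24}, of which
we have seen only the abstract, returns to the same problem.

The proof in \cite{MEDM23} first identifies the cost with a weighted Kendall
tau divergence, by an additivity lemma and an induction on adjacent
transpositions. It then uses the existence of tournament designs to partition
the pairs of symbols into matchings, and a second lemma to bound the
contribution of each matching. For odd $n$ this gives only $2n\epsilon$, so the
matchings are joined by ``bridge pairs'' and estimated by a third lemma. Our
proof uses none of these steps and relies on no outside result.

The device which replaces them is not new. Invoking the optimality of a
decision under the wrong distribution, and then paying for the change of
distribution, is the usual way to analyze plug-in rules and empirical risk
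minimization \cite[Chs.~2 and~8]{DGL96}. Our contribution is to observe that it
gives \eqref{eq:main} with the sharp constant. Likewise, expressing rank
differences through inversions, as we do for the Kendall tau identity, is
classical in the theory of rank correlation \cite{DS51}.

Two other works relate guesswork to statistical distance. Hanson et
al.~\cite{HKDW20} prove that optimal guesswork is Lipschitz continuous, even
with quantum side information, and they consider general non-decreasing costs.
Rioul \cite{Rio23} gives optimal bounds on guesswork in terms of the total
variation distance to the uniform distribution. In these results each
distribution is guessed with its own optimal strategy.

Section~\ref{sec:prelims} fixes notation. Section~\ref{sec:perm} proves the
Kendall tau identity. Section~\ref{sec:stat}, which does not depend on
Section~\ref{sec:perm}, proves \eqref{eq:main} and its refinements.
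Section~\ref{sec:conclusion} concludes. Our two theorems carry the same numbers
as their counterparts in \cite{MEDM23}.

\section{Preliminaries}\label{sec:prelims}

We keep the terminology of \cite{MEDM23}. Distributions are on
$[n]=\{1,\dots,n\}$, and $\E_p[F]=\sum_i p_iF(i)$ for a real function $F$ on
$[n]$.

\begin{definition}\label{def:opt}
A \emph{guessing function} is a bijection $G:[n]\to[n]$. It is \emph{optimal}
for $p$ if $\E_p[G]\le\E_p[G']$ for every guessing function $G'$. We write
$\Opt_p$ for the set of such $G$.
\end{definition}

\begin{definition}\label{def:cost}
For guessing functions $G_1$ and $G_2$, put
$\Delta_p(G_1,G_2)=\E_p[G_2-G_1]$. The \emph{expected cost of guesswork under
mismatch} is
\begin{equation*}
    \delta(p,q)=\min_{G_q\in\Opt_q}\Delta_p(G_p,G_q),
\end{equation*}
which is non-negative and does not depend on the choice of $G_p\in\Opt_p$.
\end{definition}

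\begin{definition}\label{def:tv}
The \emph{total variation distance} is
$\dtv(p,q)=\frac12\sum_i|p_i-q_i|$.
\end{definition}

The members of $\Opt_p$ are exactly the orders of non-increasing probability
\cite{Mas94}. Indeed, if a symbol precedes a strictly more likely one, then
exchanging the two lowers the guesswork, and all non-increasing orders have the
same guesswork. This description is used only in the corollaries and the
example.

\section{Mismatch and a Permutation Divergence}\label{sec:perm}

The divergence introduced in \cite{MEDM23} assigns a weight to each pair of
symbols on whose order two guessing functions disagree.

\begin{definition}
For guessing functions $G_1$ and $G_2$, let
\begin{equation*}
    I=\{(i,j):G_1(i)<G_1(j),\ G_2(i)>G_2(j)\}.
\end{equation*}
Their \emph{probability-weighted Kendall tau signed divergence} is
$K_p(G_1,G_2)=\sum_{(i,j)\in I}(p_i-p_j)$.
\end{definition}

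\begin{theorem}[{\cite[Thm.~1]{MEDM23}}]\label{th:kendall}
For every distribution $p$ and all guessing functions $G_1$ and $G_2$, we have
$\Delta_p(G_1,G_2)=K_p(G_1,G_2)$.
\end{theorem}

\begin{proof}
The position of $i$ is one more than the number of symbols ahead of it. In
passing from $G_1$ to $G_2$, it therefore rises by one for each symbol which
overtakes $i$ and falls by one for each symbol which $i$ overtakes:
\begin{equation*}
    G_2(i)-G_1(i)=|\{j:(i,j)\in I\}|-|\{j:(j,i)\in I\}|.
\end{equation*}
Multiply by $p_i$ and sum over $i$. The left side becomes $\Delta_p(G_1,G_2)$,
and on the right each $(i,j)\in I$ contributes $p_i-p_j$.
\end{proof}

The closed form for $\delta$ follows by choosing how ties are broken.

\begin{corollary}[{\cite[Cor.~2]{MEDM23}}]
For all distributions $p$ and $q$,
\begin{equation*}
    \delta(p,q)=\sum_{(i,j):\,p_i>p_j,\ q_i<q_j}(p_i-p_j).
\end{equation*}
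\end{corollary}

\begin{proof}
Apply Theorem~\ref{th:kendall} to $G_1\in\Opt_p$ and $G_2\in\Opt_q$. All terms
of $K_p(G_1,G_2)$ are non-negative, and $I$ contains every pair with $p_i>p_j$
and $q_i<q_j$. If $G_2$ breaks the ties of $q$ in the order given by $G_1$,
then $q_i<q_j$ throughout $I$, so there are no other non-zero terms.
\end{proof}

\section{Mismatch and a Statistical Distance}\label{sec:stat}

We now prove the main theorem, using only
Definitions~\ref{def:opt}--\ref{def:tv}. The statement covers every optimal
order for $q$, including the least favorable one.

\begin{theorem}[{cf.\ \cite[Thm.~2]{MEDM23}}]\label{th:main}
Let $p$ and $q$ be distributions on $[n]$ with $\dtv(p,q)\le\epsilon$. For all
$G_p\in\Opt_p$ and $G_q\in\Opt_q$,
\begin{equation*}
    \delta(p,q)\le\Delta_p(G_p,G_q)\le 2(n-1)\epsilon.
\end{equation*}
\end{theorem}

\begin{proof}
Put $D=G_q-G_p$. Then
\begin{align}
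    \delta(p,q)\le\E_p[D]
    &\le\E_p[D]-\E_q[D] \label{eq:opt}\\
    &=\sum_{i=1}^n(p_i-q_i)D(i) \nonumber\\
    &\le 2(n-1)\epsilon. \label{eq:range}
\end{align}
In \eqref{eq:opt} we use $\E_q[D]\le0$, which holds because $G_q$ is optimal
for $q$. In \eqref{eq:range} we use $|D(i)|\le n-1$ and
$\sum_i|p_i-q_i|\le2\epsilon$.
\end{proof}

This completes the proof of \eqref{eq:main}. The rest of the section records
what else the same lines give. First, the quantity $-\E_q[D]$ added in
\eqref{eq:opt} is the cost of the opposite mismatch. Keeping track of it yields
a strict inequality, which, as noted in \cite[Sec.~IV]{MEDM23}, the argument
given there does not provide.

\begin{corollary}\label{cr:strict}
If $\dtv(p,q)\le\epsilon$, then
\begin{equation}\label{eq:sym}
    \delta(p,q)+\delta(q,p)\le2(n-1)\epsilon.
\end{equation}
If also $n\ge2$ and $\epsilon>0$, then $\delta(p,q)<2(n-1)\epsilon$.
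\end{corollary}

\begin{proof}
We have $\delta(p,q)\le\E_p[D]$ and $\delta(q,p)\le-\E_q[D]$, so
\eqref{eq:range} gives \eqref{eq:sym}. This implies the strict inequality when
$\delta(q,p)>0$. When $\delta(q,p)=0$, some guessing function is optimal for
both distributions, and hence $\delta(p,q)=0<2(n-1)\epsilon$.
\end{proof}

Second, the cost need not be linear in the number of guesses. This gives a
bound for higher moments, whose study is proposed in \cite[Sec.~V]{MEDM23}.

\begin{corollary}\label{cr:moments}
Let $f:[n]\to\mathbb{R}$ be non-decreasing and let $\dtv(p,q)\le\epsilon$. For
all $G_p\in\Opt_p$ and $G_q\in\Opt_q$,
\begin{equation*}
    \E_p[f(G_q)-f(G_p)]\le2\bigl(f(n)-f(1)\bigr)\epsilon.
\end{equation*}
In particular, $\E_p[G_q^\rho-G_p^\rho]\le2(n^\rho-1)\epsilon$ for every
$\rho>0$.
\end{corollary}

\begin{proof}
Any guessing function $G$ satisfies
\begin{equation*}
    \E_q[f(G)]=f(1)+\sum_{k=1}^{n-1}\bigl(f(k+1)-f(k)\bigr)
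        \sum_{i:\,G(i)>k}q_i.
\end{equation*}
The choice $G=G_q$ minimizes every inner sum, since it places $n-k$ least
likely symbols last. Thus $D=f(G_q)-f(G_p)$ has $\E_q[D]\le0$. Since
$|D|\le f(n)-f(1)$, we get
\begin{equation*}
    \E_p[D]\le\sum_i(p_i-q_i)D(i)\le2\bigl(f(n)-f(1)\bigr)\epsilon.\qedhere
\end{equation*}
\end{proof}

A variant of \cite[Ex.~2]{MEDM23} shows that these constants cannot be lowered.

\begin{example}
Let $n\ge2$, $0<\epsilon\le1/n$, and $0<\gamma<1$. With $u$ the uniform
distribution and $v=(1,0,\dots,0,-1)$, set
\begin{equation*}
    p=u+\gamma\epsilon v,\qquad q=u-(1-\gamma)\epsilon v.
\end{equation*}
These are distributions with $\dtv(p,q)=\epsilon$. Every $G_p\in\Opt_p$ tries
symbol $1$ first and symbol $n$ last, while every $G_q\in\Opt_q$ tries $n$
first and $1$ last. The function $D=f(G_q)-f(G_p)$ has mean zero under $u$, so
\begin{equation*}
    \E_p[D]=\gamma\epsilon\bigl(D(1)-D(n)\bigr)
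    =2\gamma\bigl(f(n)-f(1)\bigr)\epsilon.
\end{equation*}
This approaches the bound of Corollary~\ref{cr:moments} as $\gamma\to1$. For
$f(k)=k$ it gives $\delta(p,q)=2\gamma(n-1)\epsilon$. Together with
Corollary~\ref{cr:strict}, this shows that for $n\ge2$ and $0<\epsilon\le1/n$
the supremum of $\delta$ over pairs at distance at most $\epsilon$ equals
$2(n-1)\epsilon$ and is not attained.
\end{example}

\section{Conclusions and Future Work}\label{sec:conclusion}

The total variation bound of \cite{MEDM23} follows from the optimality of $G_q$
under $q$ and the range of a guessing function. The factor $n-1$ is the largest
distance a symbol can move in the guessing order, and $2\epsilon$ bounds the
$L^1$ distance between the distributions. The Kendall tau identity is an
independent counting fact.

Total variation enters the proof only at \eqref{eq:range}. To obtain sharp
bounds for other statistical distances, one could start from the same sum
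$\sum_i(p_i-q_i)D(i)$ and estimate it in a norm suited to the distance.

\end{document}
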